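# A Short Proof of the Optimal Sampling Law for Stochastically Constrained Selection on Finite Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider dividing a simulation budget, in fixed proportions, among finitely many systems in order to select the best one that satisfies several stochastic constraints. Hunter and Pasupathy derived the decay rate of the probability of false selection and characterized the proportions that maximize it. We give a short proof of both results under their assumptions: independent light-tailed estimators, smooth and strictly convex limiting cumulant generating functions, attainable comparison values, and no ties with the best system or the constraint thresholds. The rate follows from one union bound and one Chernoff bound. Optimality and uniqueness of the allocation follow from adding one linear inequality per competing system. The argument uses no Karush–Kuhn–Tucker theorem and never differentiates with respect to the allocation. It also covers the case in which only one system is feasible.

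## 1. Introduction

In constrained simulation optimization on a finite set, each system has one objective and several constraint measures, all estimated by simulation. A natural procedure gives each system a fixed share of the budget and returns the apparently best of the apparently feasible systems. Two questions arise.

Q.1 How fast does the probability of returning the wrong system decay as the budget grows?

Q.2 Which shares make this decay fastest?

Hunter and Pasupathy [2013], henceforth HP, answer both for independent light-tailed estimators. Their Theorem 3 gives the rate. Their Theorem 4, together with their Propositions 1 and 2, shows that the optimal allocation solves one of two systems of nonlinear equations. (Numbering refers to the preprint version of HP.) We prove all of these statements by a shorter route.

The main step is the following observation. Suppose an allocation gives every competitor of the best system the same error rate. Each of these rates is an infimum of linear functions of the allocation, so it lies below a linear function that touches it there. A weighted sum of these linear bounds shows in which direction any equally good allocation must move the share of the best system. At the right allocation, no direction is available.

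### 1.1 This Work in Context

Glynn and Juneja [2004] obtained the rate and the optimality conditions for the unconstrained problem. Table 1 compares the arguments closest to ours.

**Table 1.** Routes to the optimal allocation.

| Work | Setting | Optimality argument |
|---|---|---|
| HP | Constrained, general distributions | Concavity and smoothness of the rates, then Karush–Kuhn–Tucker (KKT) conditions for two programs |
| Garivier and Kaufmann [2016] | Unconstrained, one exponential family | Equal rates at an optimum, reduction to one variable, differentiation of the reduced objective |
| Bandyopadhyay et al. [2024] | Unconstrained, one exponential family | First-order conditions and the implicit function theorem |
| This paper | As in HP | Intermediate value theorem and a sum of linear inequalities |

Several of our ingredients come from this literature.

- Indexing the equal-rate allocations by a scalar, and solving a monotone equation in it, is the idea of Garivier and Kaufmann [2016, Theorem 5]. Lemma 1 adapts it to constraints and general rate functions.
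- Lemma 2 is a weak-duality argument. Its weights are proportional to the multipliers in HP's equations (6)–(8). Qin and You [2023] study such dual variables for general pure-exploration problems.
- The sign appearing in Lemma 2 drives the sampling rules of Chen and Ryzhov [2023] and Bandyopadhyay et al. [2024].
- Section 4 uses standard tools. The two-system rate is due to Glynn and Juneja [2004], and we reprove it. Splitting the error into one event per system is also common [e.g., Yang et al., 2025].

### 1.2 Problem Statement

Systems $i=1,\dots,r$, with $r\ge2$, have expected objective values $h_i$ and expected constraint values $g_{ij}$, $j=1,\dots,s$. For given thresholds $\gamma_j$, consider

$$\text{Problem } P:\qquad \arg\min_i\ h_i\quad\text{s.t.}\quad g_{ij}\ge\gamma_j\ \text{ for all } j.$$

We assume that it has a unique solution, labeled system 1.

An *allocation* is a vector $\boldsymbol\alpha\ge0$ with $\sum_i\alpha_i=1$. Given a budget $n$ and $\boldsymbol\alpha>0$, system $i$ receives $\alpha_in$ samples (as in HP, we ignore rounding). These produce sample means $\hat H_i$ and $\hat G_{ij}$ with expectations $h_i$ and $g_{ij}$. *False selection* ($FS$) occurs if system 1 is estimated infeasible, or if another estimated-feasible system $i$ has $\hat H_i\le\hat H_1$.

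### 1.3 Organization

Section 2 lists the contributions, and Section 3 gives the notation and assumptions. Sections 4 and 5 answer Q.1 and Q.2. Section 6 works an example, and Section 7 concludes.

## 2. Contributions

The rate formula and the optimality conditions belong to HP. Under Assumptions 1–4 below, which are implied by theirs, we contribute the following.

C.1 We derive the rate directly from the one-dimensional Gärtner–Ellis bounds. This replaces HP's Theorems 1–2 and Lemmas 3–7, including their sum over all possible estimated-feasible sets.

C.2 We obtain existence, uniqueness and the characterization of the optimal allocation from two short lemmas. We do not need the concavity and smoothness results that HP take from Glynn and Juneja [2006]. Nor do we need to show beforehand that a maximizer exists or that it equalizes the rates.

C.3 We prove uniqueness, which HP's Proposition 1 states without formal proof by appeal to strict concavity. A different argument is needed, because the objective need not be strictly concave. With one competitor that is better but infeasible, for example, it is piecewise linear.

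## 3. Preliminaries

### 3.1 Notation and Conventions

Following HP, we divide the systems $i\neq1$ into three sets:

- $\Gamma$, the feasible systems;
- $\mathcal S_b$, the infeasible systems with $h_i\le h_1$;
- $\mathcal S_w$, the infeasible systems with $h_i>h_1$.

Let $\mathcal W=\Gamma\cup\mathcal S_w$ be the set of systems with a worse objective than system 1. A positive sequence $p_n$ *has rate* $z$ if $-n^{-1}\log p_n\to z$. The rate of an event is the rate of its probability. Empty sums are zero, empty minima are $\infty$, and $0\cdot\infty=0$.

### 3.2 Assumptions

**Assumption 1.** *The estimators $\hat H_i,\hat G_{ij}$, over all $i$ and $j$, are mutually independent.*

**Assumption 2.** *We have $h_i\ne h_1$ for all $i\ne1$, and $g_{ij}\ne\gamma_j$ for all $i,j$.*

**Assumption 3.** *For each estimator $\hat X$ of each system $i$, the limit*

$$\Lambda(\theta)=\lim_{n\to\infty}(\alpha_in)^{-1}\log E\,e^{\alpha_in\theta\hat X}$$

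*exists as an extended real number for every $\theta$ and does not depend on $\boldsymbol\alpha$. The interior $\mathcal D^\circ$ of $\{\Lambda<\infty\}$ contains $0$, and $\Lambda$ is strictly convex and continuously differentiable on $\mathcal D^\circ$.*

To each estimator we attach the open interval $\mathcal F=\Lambda'(\mathcal D^\circ)$ and the rate function $I(x)=\sup_\theta\{\theta x-\Lambda(\theta)\}$. We write $\Lambda_i$ and $I_i$ for the functions belonging to $\hat H_i$, and $J_{ij}$ for the rate function of $\hat G_{ij}$.

**Assumption 4.** *The interval $\mathcal F$ of each $\hat H_i$ contains $h_1,\dots,h_r$. The interval $\mathcal F$ of each $\hat G_{ij}$ contains $\gamma_j$.*

HP also assume that $\Lambda$ is steep and $C^\infty$. We use neither property.

### 3.3 Standard Facts

Let $\hat X$ be an estimator of system $i$ with mean $\mu$. Jensen's inequality gives $\Lambda(\theta)\ge\theta\mu$, with equality at $0$, so $\Lambda'(0)=\mu$. We use two textbook facts.

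**(F1) Legendre transform.** The function $I$ is convex on $\mathbb R$. On $\mathcal F$ it is finite, its derivative $I'=(\Lambda')^{-1}$ is continuous and strictly increasing, and

$$\Lambda(I'(x))=xI'(x)-I(x).$$

In particular, $I(\mu)=I'(\mu)=0$, and $I>0$ away from $\mu$.

**(F2) Gärtner–Ellis bounds** [Dembo and Zeitouni, 1998, Theorem 2.3.6(a),(b) and Lemma 2.3.9]. The sequence $(\alpha_in)^{-1}\log P\{\hat X\in B\}$ has limit superior at most $-\inf_BI$ if $B$ is closed. It has limit inferior at least $-\inf_{B\cap\mathcal F}I$ if $B$ is open.

Let $x\in\mathcal F\setminus\{\mu\}$, and consider the open or closed half-line that starts at $x$ and points away from $\mu$. By (F1) and (F2), the event that $\hat X$ lies in this half-line has rate $\alpha_iI(x)$. In particular, $\hat X\to\mu$ in probability.

## 4. Rate Function of Probability of False Selection

Define the finite constants

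$$c=\min_jJ_{1j}(\gamma_j),\qquad k_i=\sum_{j:\,g_{ij}<\gamma_j}J_{ij}(\gamma_j)\quad(i\ne1).$$

Then $c>0$, $k_i=0$ for $i\in\Gamma$, and $k_i>0$ for $i\in\mathcal S_b\cup\mathcal S_w$. For $a,b\ge0$, let

$$R_i(a,b)=\begin{cases}\inf_x\{aI_1(x)+bI_i(x)\}+bk_i,& i\in\mathcal W,\\ bk_i,& i\in\mathcal S_b.\end{cases}$$

Fix $i\in\mathcal W$. On $(h_1,h_i)$, the function $I_1'$ increases from $0$ and $-I_i'$ decreases to $0$. Hence

$$\rho_i(x)=-I_1'(x)/I_i'(x)$$

is a continuous, strictly increasing bijection from $(h_1,h_i)$ onto $(0,\infty)$. A convex function is minimized at a point of differentiability exactly when its derivative vanishes there. Therefore, for all $a,b\ge0$ and $x\in(h_1,h_i)$,

$$R_i(a,b)\le aI_1(x)+b\,(I_i(x)+k_i),\quad\text{with equality if and only if } b=a\rho_i(x).\tag{1}$$

For $\alpha_1,\alpha_i>0$, we write $x(\alpha_1,\alpha_i)=\rho_i^{-1}(\alpha_i/\alpha_1)$ for the minimizer.

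**Theorem 1** (HP, Theorem 3). *Under Assumptions 1–4, for every allocation $\boldsymbol\alpha>0$,*

$$-\lim_{n\to\infty}\frac1n\log P\{FS\}=\min\Big(\alpha_1c,\ \min_{i\ne1}R_i(\alpha_1,\alpha_i)\Big).$$

*Proof.* We have

$$FS=\bigcup_j\{\hat G_{1j}<\gamma_j\}\ \cup\ \bigcup_{i\ne1}E_i,\qquad E_i=\{\hat H_i\le\hat H_1\}\cap\bigcap_j\{\hat G_{ij}\ge\gamma_j\}.$$

The probability of a union of $N$ events lies between the largest of their probabilities and $N$ times that number. The rate of $FS$ is thus the smallest rate among these events. By (F2), the events in the first union contribute $\alpha_1c$.

By independence, $P\{E_i\}=P\{\hat H_i\le\hat H_1\}\prod_jP\{\hat G_{ij}\ge\gamma_j\}$. The product over $j$ has rate $\alpha_ik_i$, since the factors for satisfied constraints tend to one. If $i\in\mathcal S_b$, then $P\{\hat H_i\le\hat H_1\}$ also tends to one, so $E_i$ has rate $R_i(\alpha_1,\alpha_i)$.

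If $i\in\mathcal W$, put $x=x(\alpha_1,\alpha_i)$ and $\theta=\alpha_1I_1'(x)=-\alpha_iI_i'(x)>0$. Independence and Markov's inequality give

$$P\{\hat H_1\ge x\}\,P\{\hat H_i\le x\}\ \le\ P\{\hat H_i\le\hat H_1\}\ \le\ E\,e^{n\theta\hat H_1}\;E\,e^{-n\theta\hat H_i}.$$

By (F2), the left side has rate $\alpha_1I_1(x)+\alpha_iI_i(x)$. By Assumption 3 and (F1), the right side has rate

$$-\alpha_1\Lambda_1(I_1'(x))-\alpha_i\Lambda_i(I_i'(x))=\alpha_1I_1(x)+\alpha_iI_i(x)-x\theta+x\theta.$$

The two rates agree, so $E_i$ again has rate $R_i(\alpha_1,\alpha_i)$. ∎

## 5. Optimal Allocation Strategy

By Theorem 1, maximizing the rate over allocations amounts to solving

$$\text{Problem } Q:\qquad\max\ z\quad\text{s.t.}\quad\alpha_1c\ge z,\quad R_i(\alpha_1,\alpha_i)\ge z\ \ (i\ne1),\quad\sum_i\alpha_i=1,\quad\boldsymbol\alpha\ge0.$$

HP's conditions on a pair $(\boldsymbol\alpha,z)$ are the following.

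**C0.** $\boldsymbol\alpha>0$, $\sum_i\alpha_i=1$, and $R_i(\alpha_1,\alpha_i)=z$ for all $i\ne1$.

**C1.** $\displaystyle\sum_{i\in\mathcal W}\frac{I_1(x(\alpha_1,\alpha_i))}{I_i(x(\alpha_1,\alpha_i))+k_i}=1$.

**C2.** $\alpha_1c=z$.

Problem $Q^*$ is to maximize $z$ subject to C0 and $\alpha_1c\ge z$. Problem $\widetilde Q^*$ is to maximize $z$ subject to C0 alone.

We need two lemmas, both under Assumptions 1–4. The first shows that the solutions of C0 form a curve with parameter $y=z/\alpha_1$.

**Lemma 1.** *There is $\bar y\in(0,\infty]$ such that $(\boldsymbol\alpha,z)\mapsto y=z/\alpha_1$ is a bijection from the solutions of C0 onto $(0,\bar y)$. Let $\phi(y)$ be the left side of C1 at the solution with parameter $y$. Then:*

1. *$\phi$ is continuous, $\phi(0+)=0$, and $\phi$ is strictly increasing unless $\mathcal W=\emptyset$, in which case $\phi\equiv0$;*
2. *if $\Gamma\ne\emptyset$, then $\phi(y)\to\infty$ as $y\uparrow\bar y$, while if $\Gamma=\emptyset$, then $\bar y=\infty$.*

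*Proof.* For $i\in\mathcal W$ and $x\in(h_1,h_i)$, define

$$\psi_i(x)=R_i(1,\rho_i(x))=I_1(x)+\rho_i(x)\,(I_i(x)+k_i).$$

This function is continuous and tends to $0$ as $x\downarrow h_1$. It is strictly increasing because, for $x<x'$, (1) gives

$$\psi_i(x)\le I_1(x')+\rho_i(x)\,(I_i(x')+k_i)<\psi_i(x').$$

Its range is therefore an interval $(0,\bar y_i)$. For $i\in\mathcal S_w$ we have $\bar y_i=\infty$, since $\psi_i\ge\rho_ik_i$. For $i\in\Gamma$ we have $\bar y_i\le I_1(h_i)<\infty$, by taking $x=h_i$ in the infimum that defines $R_i$. Set $\bar y=\min_{i\in\mathcal W}\bar y_i$ and $x_i(y)=\psi_i^{-1}(y)$.

After division by $\alpha_1$, the equations in C0 read $R_i(1,\alpha_i/\alpha_1)=y$. They have positive solutions exactly when $0<y<\bar y$, and these solutions are

$$\frac{\alpha_i}{\alpha_1}=\rho_i(x_i(y))\quad(i\in\mathcal W),\qquad\frac{\alpha_i}{\alpha_1}=\frac y{k_i}\quad(i\in\mathcal S_b).\tag{2}$$

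The ratios determine the allocation, which proves the bijection. Moreover,

$$\phi(y)=\sum_{i\in\mathcal W}\frac{I_1(x_i(y))}{I_i(x_i(y))+k_i}.\tag{3}$$

Each $x_i(y)$ increases continuously and strictly from $h_1$. On $(h_1,h_i)$, the function $I_1$ increases from $0$ and $I_i$ decreases to $0$. This proves part 1. If $\Gamma\ne\emptyset$, then $\bar y=\bar y_i$ for some $i\in\Gamma$. For that system, $x_i(y)\to h_i$ as $y\uparrow\bar y$, so its term in (3) tends to infinity. If $\Gamma=\emptyset$, every $\bar y_i$ is infinite. ∎

The second lemma replaces the KKT analysis. It compares a point of the curve with every allocation that does at least as well against all competitors.

**Lemma 2.** *Let $(\boldsymbol\alpha,z)$ solve C0 with parameter $y$. If $\boldsymbol\beta\ne\boldsymbol\alpha$ is an allocation with $R_i(\beta_1,\beta_i)\ge z$ for all $i\ne1$, then*

$$(\phi(y)-1)(\beta_1-\alpha_1)>0.$$

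*Proof.* Put $(u_i,v_i)=(I_1(x_i(y)),\,I_i(x_i(y))+k_i)$ for $i\in\mathcal W$, and $(u_i,v_i)=(0,k_i)$ for $i\in\mathcal S_b$. Then $v_i>0$ and $\sum_{i\ne1}u_i/v_i=\phi(y)$. By (1) and (2), for every $i\ne1$,

$$\alpha_1u_i+\alpha_iv_i=z\le R_i(\beta_1,\beta_i)\le\beta_1u_i+\beta_iv_i.\tag{4}$$

Subtract the left end from the right end, divide by $v_i$, and sum over $i\ne1$. Both allocations sum to one, so

$$0\le\sum_{i\ne1}\Big[(\beta_1-\alpha_1)\frac{u_i}{v_i}+(\beta_i-\alpha_i)\Big]=(\phi(y)-1)(\beta_1-\alpha_1).$$

Suppose the right side is zero. Then equality holds throughout (4) for every $i\neq1$. If $\mathcal W=\emptyset$, then $\phi(y)=0$, and hence $\beta_1=\alpha_1$. Otherwise, take $i\in\mathcal W$. The equality case of (1) gives $\beta_i=\beta_1\rho_i(x_i(y))$, so $z=\beta_1\psi_i(x_i(y))=\beta_1y$, and again $\beta_1=\alpha_1$. Equality in (4) now forces $\beta_i=\alpha_i$ for all $i$, a contradiction. ∎

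We can now prove the main result. Part (a) contains HP's Propositions 1 and 2, and part (b) contains their Theorem 4.

**Theorem 2.** *Let Assumptions 1–4 hold.*

*(a) The equation*

$$\max\{\phi(y),\,y/c\}=1\tag{5}$$

*has exactly one root $y^*\in(0,\bar y)$. The solution $(\boldsymbol\alpha^*,z^*)$ of C0 with parameter $y^*$ is the unique optimal solution of both Problem $Q$ and Problem $Q^*$.*

*(b) Suppose $\Gamma\ne\emptyset$. Then C0 and C1 have exactly one common solution $(\tilde{\boldsymbol\alpha}^*,\tilde z^*)$, and it is the unique optimal solution of Problem $\widetilde Q^*$. Furthermore:*

*(i) $\tilde{\boldsymbol\alpha}^*=\boldsymbol\alpha^*$ if and only if $\tilde\alpha_1^*c\ge\tilde z^*$;*

*(ii) $\tilde{\boldsymbol\alpha}^*\ne\boldsymbol\alpha^*$ if and only if $\tilde\alpha_1^*c<\tilde z^*$, and in this case $(\boldsymbol\alpha^*,z^*)$ is the only common solution of C0 and C2.*

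*Proof of (a).* By Lemma 1, the left side of (5) increases continuously and strictly from $0$ to $\infty$ on $(0,\bar y)$, so it equals $1$ exactly once. Since $y^*\le c$, we have $z^*\le\alpha_1^*c$. Thus $(\boldsymbol\alpha^*,z^*)$ is feasible for $Q^*$, and hence for $Q$.

Suppose $(\boldsymbol\beta,z')$ is a different feasible pair for $Q$ with $z'\ge z^*$. Then $\boldsymbol\beta\ne\boldsymbol\alpha^*$, because $R_i(\alpha_1^*,\alpha_i^*)=z^*$. As $\phi(y^*)\le1$, Lemma 2 forces $\phi(y^*)<1$ and $\beta_1<\alpha_1^*$. But then (5) gives $y^*=c$, and

$$z'\le\beta_1c<\alpha_1^*c=z^*,$$

a contradiction. So $(\boldsymbol\alpha^*,z^*)$ is the unique optimum of $Q$, and therefore of its restriction $Q^*$.

*Proof of (b).* By Lemma 1, the equation $\phi(y)=1$ has exactly one root $\tilde y$. This gives the unique solution $(\tilde{\boldsymbol\alpha}^*,\tilde z^*)$ of C0 and C1. By Lemma 2, no other allocation has all $R_i\ge\tilde z^*$, so this pair is the unique optimum of $\widetilde Q^*$.

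Equation (5) now gives $y^*=\min\{\tilde y,c\}$. The test $\tilde\alpha_1^*c\ge\tilde z^*$ says that $c\ge\tilde y$, and C2 says that $y=c$. Distinct parameters give distinct allocations, since under C0 the allocation determines $z$. Claims (i) and (ii) follow. ∎

Theorem 2 merges HP's two nonlinear systems into the single equation (5). This yields the following procedure.

**Algorithm 1** (Conceptual algorithm for $\boldsymbol\alpha^*$).

1. Solve (5) by bisection, evaluating (3) by inverting the increasing functions $\psi_i$.
2. Compute the ratios (2) at $y^*$ and normalize them to obtain $\boldsymbol\alpha^*$.
3. Return $\boldsymbol\alpha^*$ and $z^*=y^*\alpha_1^*$.

Part (a) and Algorithm 1 do not require $\Gamma\ne\emptyset$. When $\Gamma$ is empty, $x_i(y)\to h_i$ as $y\to\infty$, so (3) gives

$$\phi(y)\to\sum_{i\in\mathcal S_w}\frac{I_1(h_i)}{k_i}.$$

If this sum exceeds $1$, then $\phi(y)=1$ has a root, and part (b) holds with the same proof. Otherwise, C0 and C1 have no common solution, $y^*=c$, and C0 and C2 determine the optimum.

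## 6. A Normal Example

Example 1 of HP has three feasible systems, one constraint with threshold $0$, and normal outputs of unit variance. The objective values are $(0,2,2)$, and system 1 has constraint value $g_1>0$. For $i=2,3$ we find

$$\rho_i(x)=\frac x{2-x},\qquad\psi_i(x)=x,\qquad\phi(y)=\frac{2y^2}{(2-y)^2},\qquad c=\frac{g_1^2}2.$$

Theorem 2 gives

$$y^*=\min\Big\{2\sqrt2-2,\ \frac{g_1^2}2\Big\},\qquad\boldsymbol\alpha^*=\frac{(2-y^*,\,y^*,\,y^*)}{2+y^*},\qquad z^*=\frac{y^*(2-y^*)}{2+y^*}.$$

The feasibility of system 1 stops affecting the allocation at $g_1=2(\sqrt2-1)^{1/2}\approx1.2872$. Beyond that point the rate is $6-4\sqrt2\approx0.3431$. Both numbers agree with the values reported by HP.

## 7. Summary and Concluding Remarks

Under Assumptions 1–4, the equal-rate allocations form a curve, and the optimum is the first point on it at which C1 or C2 holds. The linear bounds (4) show that every other allocation, on or off the curve, is strictly worse.

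Two comments on scope are in order.

(i) The results concern fixed proportions computed from the true rate functions. We do not revisit HP's consistency result for the estimated allocation (their Theorem 5) or their sequential algorithm. Even without constraints, a procedure that learns the optimal proportions need not attain the static rate [Li and Wan, 2026].

(ii) We keep HP's independence assumption. See Pujowidianto et al. [2012] for work on dependent objective and constraint estimators.

## References

A. Bandyopadhyay, S. Juneja, and S. Agrawal. Optimal top-two method for best arm identification and fluid analysis. In *Advances in Neural Information Processing Systems*, 2024. arXiv:2403.09123.

Y. Chen and I. O. Ryzhov. Balancing optimal large deviations in sequential selection. *Management Science*, 69(6):3457–3473, 2023.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, New York, 2nd edition, 1998.

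A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. In *Conference on Learning Theory*, 2016. arXiv:1602.04589.

P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. In *Proceedings of the 2004 Winter Simulation Conference*, pages 577–585, 2004.

P. Glynn and S. Juneja. Ordinal optimization: A large deviations perspective. Working paper, Indian School of Business, 2006.

S. R. Hunter and R. Pasupathy. Optimal sampling laws for stochastically constrained simulation optimization on finite sets. *INFORMS Journal on Computing*, 25(3):527–542, 2013.

Z. Li and Y. Wan. Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669, 2026.

N. A. Pujowidianto, S. R. Hunter, R. Pasupathy, L. H. Lee, and C.-H. Chen. Closed-form sampling laws for stochastically constrained simulation optimization on large finite sets. In *Proceedings of the 2012 Winter Simulation Conference*, 2012.

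C. Qin and W. You. Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319, 2023.

L. Yang, S. Gao, C. Li, and Y. Wang. Stochastically constrained best arm identification with Thompson sampling. arXiv:2501.03877, 2025.
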